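# Sizing Mixed Dimension Embeddings Without the Spectrum: Popularity Quantiles Are Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed dimension embedding layers save memory by giving popular objects longer vectors. The known formula for the best dimensions requires the singular values of the target, so in practice one assumes a power law and tunes its exponent. We ask which dimensions are best when only the popularities are known and the target may be any matrix of inner products of unit vectors. The answer has no hyper-parameter: an object's dimension should be proportional to the share of queries that go to rarer objects. With $B$ parameters, this rule has worst-case loss $(2G-1)/(4B)$ up to rounding, where $G$ is the *guesswork* of the query distribution. For large blocks the constant is sharp, even against sizings chosen after seeing the target. Every power law can need $\Omega(\sqrt{\log n})$ times as much memory for $n$ objects. We also show that mixed dimension layers are optimal, up to constants, among all polynomial models of bounded degree.

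## I. Introduction

Embedding tables hold most of the parameters of a modern recommendation model, and their rows are queried at very different rates. Ginart, Naumov, Mudigere, Yang and Zou [1] exploit this skew with mixed dimension (MD) layers. These replace the usual uniform dimension (UD) by one dimension per block of rows.

The main design problem is to choose those dimensions. Under a rank additivity assumption, [1] expresses the optimal choice through the spectra of the target's blocks. The spectra are unknown until a large model has been trained. The authors therefore posit a power-law decay, set dimensions proportional to $(\text{popularity})^\alpha$, and tune the temperature $\alpha$.

We ask instead: *which sizing is best if nothing is assumed about the spectrum, and what does this ignorance cost?* We only normalize the target. The optimal dimension then turns out to depend on an object's popularity *quantile*. In the worst case, ignorance of the spectrum costs nothing beyond rounding.

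Section III gives the sizing rule, Section IV its analysis, and Section V some examples. All proofs are in the Appendix.

**Summary of Contributions:**

**(1)** We give a closed formula for the worst-case loss of an arbitrary sizing, and show that quantile sizing minimizes it.

**(2)** We determine the minimax loss of an MD layer with a sharp constant. Mixed dimensions replace the number of rows by $2G-1$, where $G$ is the mean popularity rank of a query.

**(3)** We show that the memory overhead of the best temperature is $\Theta(\sqrt{\log n})$ in the worst case.

**(4)** For all user and item popularities and all budgets, we show that MD layers sized from popularity alone match every bounded-degree polynomial model up to constants.

## II. Background & Problem Formulation

We work in the memory-limited regime of [1]. A query consists of a user $x\in[n]$ and an item $y\in[m]$. They are drawn independently, with probabilities $p_1\ge\dots\ge p_n>0$ and $q_1\ge\dots\ge q_m>0$. Prop. IV.5 treats dependent queries. The loss is the popularity-weighted mean square error (MSE)

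$$L(M,\hat M)=\sum_{x,y}p_xq_y(M_{xy}-\hat M_{xy})^2 .$$

**Definition: Unit-norm targets.** *$\mathcal M$ is the set of matrices $M_{xy}=\langle u_x,v_y\rangle$ with $\|u_x\|,\|v_y\|\le1$, in any dimension.*

This is the unit ball of the max-norm [2]. Every matrix lies in it after rescaling, and the scale does not affect our sizing rule. We assume neither low rank nor rank additivity.

As in [1], users and items are split into blocks on which popularity is constant. User block $i\in[k]$ has $n_i$ rows of popularity $\rho_i$ and mass $\pi_i=n_i\rho_i$, with $\rho_1\ge\dots\ge\rho_k$. We write $h$ for the smallest size of a user or item block. Our upper bounds allow $h=1$, so they cover arbitrary $p$ and $q$.

An MD user layer with *sizing* $d=(d_1,\dots,d_k)$ represents the $i$-th strip of rows as $E^{(i)}P^{(i)}V^T$. Here $E^{(i)}$ is $n_i\times d_i$, the projection $P^{(i)}$ is $d_i\times\bar d$, and the item table $V$ is $m\times\bar d$, with $\bar d\ge\max_i d_i$. The layer is *zero-padded* if $P^{(i)}=[I\;\,0]$ and $\bar d=\max_i d_i$.

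When $\bar d$ is unrestricted, the layer represents exactly the matrices whose $i$-th strip has rank at most $d_i$. Let $L^*(M,d)$ be the least loss of such a matrix. We first charge $\sum_i n_id_i$ parameters and add the item table later. Following [1], we do not charge projections, except in Theorem IV.6.

**Related Works.** Frequency-dependent dimensions also appear in language modeling [3], and zero-padded layers resemble the nested representations of [4]. Given the target, ranks can be allocated from its singular values [1], [5].

For a single block, the worst-case bound $1/(4d)$ follows from a classical inequality for best $d$-term approximation [6, Thm. 2.5]. Applying it block by block leads to $d_i\propto\sqrt{\rho_i}$ and to the loss $Z^2/(4B)$, where $Z=\sum_x\sqrt{p_x}$. This is the best spectrum-free guarantee that we know how to extract from earlier work. Papageorgiou [7] recently derived a square-root allocation from a working model with errors $a_i/d_i$. Our improvement uses the fact that all blocks meet the same items, so they cannot in general all be at their worst together.

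Several tools are borrowed.

- Guesswork is due to Massey [8]. Its comparison with $Z^2$ is due to Arıkan [9] and Boztaş [10].
- The function $\phi$ in Appendix B is the Smolyak–Sofman expression for squared widths of weighted octahedra [11]. It also arises, with random coordinate selection, in randomized linear approximation [12].
- The constraints behind Corollary IV.1.1 form Queyranne's scheduling polyhedron, on which Smith's ratio rule is optimal [13].
- Combining row and column projections is the higher-order SVD argument [14], used for block formats in [15].
- Lower bounds by counting sign patterns go back to Warren [16].

To our knowledge, the sizing rule and the minimax theorems below are new.

## III. Quantile Sizing

**Definition: Quantile and effective row count.** *The quantile of block $i$ and the effective number of rows are*

$$F_i=\frac{\pi_i}{2}+\sum_{j>i}\pi_j,\qquad N=N(p)=\sum_{x,x'}\min(p_x,p_{x'}).$$

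Counting pairs by rows, and then by blocks, gives

$$N=\sum_x(2x-1)p_x=2G-1=2\sum_i n_iF_i. \tag{1}$$

Here $G=\sum_x xp_x$ is the guesswork of $p$. Thus $1\le N\le n$, and $N=n$ for uniform popularity.

> **Algorithm 1: Quantile-Based Dimension Sizing**
>
> **Input:** Block sizes $n_i$, masses $\pi_i$, and a budget $B>n$
>
> **Output:** Sizing $d$
>
> 1. Sort the blocks by decreasing $\pi_i/n_i$.
> 2. Compute $F_1,\dots,F_k$ and $N=2\sum_i n_iF_i$.
> 3. Set $d_i\gets\lceil 2(B-n)F_i/N\rceil$.

By (1), the output uses at most $B$ parameters. Before rounding, the dimension ratios depend on the block sizes only through the order of the blocks.

## IV. Theoretical Framework

### A. Worst-Case Loss of a Sizing

Write $\pi(S)=\sum_{i\in S}\pi_i$. For a positive vector $d$, define

$$\Phi(d)=\max_{\emptyset\ne S\subseteq[k]}\frac{\pi(S)^2}{4\sum_{i\in S}\pi_id_i}.$$

**Theorem IV.1.** *Let $d$ be a vector of positive integers.*

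*(1) For every $M\in\mathcal M$, some zero-padded layer with sizing $d$ has loss at most $\Phi(d)$.*

*(2) If $h\ge2\max_i d_i$, then some $M\in\mathcal M$ has*

$$L^*(M,d)\ge\Big(1-\frac1{16\min_i d_i^2}\Big)\Phi(d).$$

So $\Phi$ is essentially the worst-case loss, with or without learned projections. Given the vectors $u_x,v_y$, the layer in (1) is found by one eigendecomposition and one assignment problem.

**Corollary IV.1.1.** *Every positive real vector $d$ satisfies $\Phi(d)\sum_i n_id_i\ge N/4$. Equality holds when $d\propto F$. If the $\rho_i$ are distinct, it holds only then.*

### B. The Value of Knowing the Spectrum

A designer who sees the target may size the layer differently for each $M$. We compare

$$R_{\rm blind}(B)=\min_d\sup_{M\in\mathcal M}L^*(M,d),\qquad R_{\rm informed}(B)=\sup_{M\in\mathcal M}\min_d L^*(M,d),$$

where $d$ ranges over nonnegative integer sizings within budget $B$. Clearly $R_{\rm informed}\le R_{\rm blind}$.

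**Theorem IV.2.** *Let $B>n$ and $h\ge2(B+n)/N$. Then*

$$\frac{2G-1}{4(B+n)}\le R_{\rm informed}(B)\le R_{\rm blind}(B)\le\frac{2G-1}{4(B-n)}.$$

*Algorithm 1 achieves the upper bound with a zero-padded layer, for any $h$.*

The two bounds differ only by a budget shift of two parameters per row. The hypothesis on $h$ asks, roughly, that each block have as many rows as the largest embedding dimension. By Theorem IV.1, a UD layer has worst-case loss about $n/(4B)$. Mixed dimensions therefore save a factor of $n/(2G-1)$ in memory.

We can also charge for the item table. This gives the minimax value of the program in [1] when the items have one common dimension.

**Corollary IV.2.1.** *Let the budget constraint be $\sum_i n_id_i+m\bar d\le B$. Choose $j\ge 1$ to maximize*

$$\tilde\rho=\frac{\pi_1+\dots+\pi_j}{m+n_1+\dots+n_j}.$$

*Form $\tilde p$ by replacing blocks $1,\dots,j$ with one block of $m+n_1+\dots+n_j$ rows of popularity $\tilde\rho$. Then Theorem IV.2 holds with $\tilde p$ and $n+m$ in place of $p$ and $n$.*

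### C. Several Mixed Dimension Layers

Now give item block $j$, of size $m_j$, its own dimension $e_j$. The model is $\hat M=WV^T$ with two MD layers, and the constraint is $\sum_i n_id_i+\sum_j m_je_j\le B$. Define $R_{\rm blind}$ and $R_{\rm informed}$ as before.

Call $p$ *$\delta$-skewed* if some union of blocks has mass at least $1-\delta$ and at most $\delta N(p)$ rows.

**Theorem IV.3.** *Let $\sigma=\sqrt{N(p)}+\sqrt{N(q)}$ and $B>n+m$.*

*(1) Quantile sizing of both layers gives $R_{\rm blind}(B)\le\sigma^2/(4(B-n-m))$.*

*(2) If $h\ge4(B+n+m)/\min\{N(p),N(q)\}$, then*

$$R_{\rm informed}(B)\ge\frac{\eta\,\sigma^2}{4(B+n+m)}$$

*with $\eta=1/4$. If $p$ and $q$ are $\delta$-skewed with $\delta\le1/4$, this holds with $\eta=1-3\delta$.*

The constant is therefore asymptotically sharp under heavy skew.

For click-through rate prediction, [1] uses one block per categorical feature and models interactions pairwise. Suppose there are $k\ge2$ features, each with uniformly popular values, so that $\pi_i=1/k$. The target is $M^{(ij)}=U^{(i)}U^{(j)T}$, where all rows of the $U^{(i)}$ have norm at most one. The loss is the MSE of $W^{(i)}W^{(j)T}$, averaged over $i\ne j$.

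**Corollary IV.3.1.** *In this model, the worst-case loss of a positive integer sizing $d$ is at most $\frac{2k}{k-1}\Phi(d)$. It is at least $\frac{15}{16}\Phi(d)$ if $h\ge2\max_i d_i$.*

### D. Comparison with Power-Law Sizing

Define the *overhead* $\omega(d)=4\Phi(d)\sum_i n_id_i/N$. It is the factor by which $d$ uses more memory than a quantile sizing with the same $\Phi$. It is unchanged when $d$ is rescaled.

**Theorem IV.4.** *(1) The sizing $d_i=\rho_i^{1/2}$ always has overhead at most $4\sqrt{1+\ln n}$.*

*(2) For arbitrarily large $n$, there are popularities for which $d_i=\rho_i^\alpha$ has overhead $\Omega(\sqrt{\log n})$ for every real $\alpha$.*

The temperature $1/2$ becomes optimal when different user blocks meet unrelated items. Let the pair of blocks $(i,j)$ be queried with probability $\Pi_{ij}$, uniformly within the pair. Let $p$ be the user marginal, and charge only the user layer.

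**Prop. IV.5.** *Let $B>n$ and $Z=\sum_x\sqrt{p_x}$. For every $\Pi$, the lower bound of Theorem IV.2 holds under the same hypothesis on $h$, and $R_{\rm blind}(B)\le Z^2/(4(B-n))$. If $\Pi$ is diagonal and $h\ge2(B+n)\sqrt{\rho_1}/Z$, then $R_{\rm informed}(B)\ge Z^2/(4(B+n))$.*

Both quantities in the guessing inequalities [9], [10]

$$N\le Z^2\le(1+\ln n)N \tag{2}$$

are thus effective row counts. The first belongs to independent queries, and the second to the worst dependence.

### E. Comparison with Other Architectures

Our last result has no hypothesis on blocks or budgets, and it counts every parameter.

**Definition: Polynomial model.** *A model of size $b\ge1$ and degree $\Delta\ge1$ is a union of at most $2^b$ images of polynomial maps $\mathbb R^b\to\mathbb R^{n\times m}$ of degree at most $\Delta$. Its worst-case loss is $\sup_{M\in\mathcal M}\inf_{\hat M}L(M,\hat M)$.*

Such a model stores $b$ real numbers and $b$ bits. It may be designed with knowledge of $p$ and $q$. Examples include dot products of low-rank, hashed or tensor-train tables.

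**Theorem IV.6.** *For all $p,q$ and every integer $T\ge1$, one can size a pair of zero-padded layers from $(p,q,T)$ alone, by linear programming, so that:*

*(1) The two layers have at most $8T$ parameters in total.*

*(2) Their worst-case loss is at most $96$ times that of any model of degree $\Delta$ and size $b\le T/(100\ln(2\Delta))$.*

Here each row has its own dimension, which may be zero. The linear program extends quantile sizing by using the fact that skewed item popularity forces some spectral decay.

## V. Case Studies

The following examples ignore rounding.

**Two block example.** Let the rare block have mass $\epsilon$. Quantile sizing gives

$$\frac{d_2}{d_1}=\frac{\epsilon}{1+\epsilon},\qquad N=(1+\epsilon)n_1+\epsilon n_2 .$$

The corresponding ratio in [1] depends on an unknown decay exponent.

**Blocks of equal mass.** Both blocking schemes of [1], by feature and by equal total frequency, produce blocks of equal mass. From rarest to most popular, the dimensions are then in the ratio

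$$1:3:5:\dots:(2k-1).$$

For eight such blocks whose sizes grow by factors of ten, the saving over UD is $n/N\approx6.5$.

**Zipf popularity.** Let $p_x\propto1/x$, with one block per row. Then $F_x\approx\ln(n/x)/\ln n$, so dimension is approximately linear in the *logarithm* of popularity. The numerator of the guarantee is $N\sim2n/\ln n$. It is $Z^2\sim4n/\ln n$ for the block-by-block bound, and $n$ for UD.

## VI. Conclusion

An MD layer can be sized optimally for the worst case from popularity alone. The dimensions follow popularity quantiles, and guesswork measures the memory required.

The constant is sharp for one MD layer, and asymptotically sharp for two heavily skewed layers. For two general layers, a factor of four remains between our bounds. The results concern worst-case reconstruction, so a particular target with a known spectrum may admit a better sizing. We have not tested the rule in training.

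## Appendix: Theoretical Details

### A. Targets with Prescribed Second Moments

We use the Schur–Horn theorem [17]: a real symmetric matrix with spectrum $\lambda$ and diagonal $a$ exists if and only if $\lambda$ majorizes $a$. The *second moment* of vectors $w_1,\dots,w_\ell$ is $\frac1\ell\sum_j w_jw_j^T$.

**Lemma A.1.** *Let $\Lambda\succeq0$ be $t\times t$ with trace at most one, and let $\ell\ge t$. There are $\ell$ vectors of norm at most one with second moment $\Lambda$.*

*Proof.* Take $X\in\mathbb R^{\ell\times t}$ with $X^TX=\ell\Lambda$. By Schur–Horn, $OXX^TO^T$ has constant diagonal for some orthogonal $O$. That constant is $\operatorname{tr}\Lambda$. The rows of $OX$ are the required vectors. ∎

Suppose user block $i$ has second moment $\Lambda_i$ and every item block has second moment $\Sigma$. Consider the weighted matrix

$$A=\operatorname{diag}(p)^{1/2}M\operatorname{diag}(q)^{1/2}.$$

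The nonzero squared singular values of its $i$-th strip are the nonzero eigenvalues of $\pi_i\Lambda_i\Sigma$. By the Eckart–Young theorem,

$$L^*(M,d)=\sum_i\pi_i\sum_{s>d_i}\lambda_s(\Lambda_i\Sigma), \tag{3}$$

where $\lambda_s(\cdot)$ denotes the $s$-th largest eigenvalue.

### B. Worst-Case Loss of a Sizing

*Proof of Theorem IV.1(1).* Let $\Sigma=\sum_y q_yv_yv_y^T$, so that $\operatorname{tr}\Sigma\le1$. The case $\Sigma=0$ is trivial. After projecting onto the range of $\Sigma$ and rotating, we may assume $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. If user $x$ keeps only the coordinates in a set $J$, its mean square error over the items is

$$\sum_{s\notin J}\lambda_su_{xs}^2. \tag{4}$$

Define $\psi(z)=\sum_s(1-z/\lambda_s)_+$. On $[0,\lambda_1]$ this function is convex and piecewise linear, and it decreases strictly from $r$ to $0$. Let $\phi$ be its inverse, extended by zero beyond $r$. Then $\phi$ is convex, piecewise linear and nonincreasing, and

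$$\int_0^\infty\phi=\int_0^{\lambda_1}\psi=\frac12\sum_s\lambda_s\le\frac12. \tag{5}$$

We now order the coordinates at random. For $t=0,\dots,r$, put $a_{st}=(1-\phi(t)/\lambda_s)_+$. These numbers are nondecreasing in $t$, with $a_{s0}=0$, $a_{sr}=1$ and $\sum_s a_{st}=t$. Hence the $r\times r$ matrix $(a_{st}-a_{s,t-1})$ is doubly stochastic. By Birkhoff's theorem, it is the mean of a random permutation matrix. In the resulting order, coordinate $s$ is among the first $t$ with probability $a_{st}$.

Let users in block $i$ keep the first $\min(d_i,r)$ coordinates in this order, and let items keep the first $\min(\max_i d_i,r)$. This is a zero-padded layer. Since $\lambda_s(1-a_{st})\le\phi(t)$, equation (4) bounds its expected loss by $\sum_i\pi_i\phi(d_i)$.

By convexity, $\phi(z)=\sum_j c_j(\tau_j-z)_+$ for finitely many $c_j\ge0$ and $\tau_j>0$. Equation (5) says that $\sum_j c_j\tau_j^2\le1$. Fix $\tau>0$ and let $S=\{i:d_i<\tau\}$. If $S$ is nonempty, the AM–GM inequality gives

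$$\sum_i\pi_i(\tau-d_i)_+=\tau\pi(S)-\sum_{i\in S}\pi_id_i\le\frac{\tau^2\pi(S)^2}{4\sum_{i\in S}\pi_id_i}\le\tau^2\Phi(d).$$

If $S$ is empty, the left side is zero. Summing over $j$ gives $\sum_i\pi_i\phi(d_i)\le\Phi(d)$, so some order has loss at most $\Phi(d)$.

Finally, placing coordinate $s$ in position $t$ costs $\lambda_s\sum p_xu_{xs}^2$, summed over users of dimension less than $t$. Finding the best order is therefore an assignment problem. ∎

*Proof of Theorem IV.1(2).* Let $S$ attain $\Phi(d)$, and put $a=\sum_{i\in S}\pi_id_i/\pi(S)$. Then $\Phi(d)=\pi(S)/(4a)$. Let $t$ be an integer nearest to $2a$, so that $2\min_i d_i\le t\le2\max_i d_i\le h$. By Lemma A.1, we can give every block the second moment $I_t/t$. Then (3) yields

$$L^*(M,d)=\sum_i\pi_i\frac{(t-d_i)_+}{t^2}\ge\frac{\pi(S)(t-a)}{t^2}=\Phi(d)\Big(1-\frac{(t-2a)^2}{t^2}\Big).$$

The claim follows from $|t-2a|\le1/2$. ∎

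*Proof of Corollary IV.1.1.* For every $S$,

$$\sum_{i\in S}\pi_iF_i\ge\sum_{i\in S}\pi_i\Big(\frac{\pi_i}2+\sum_{j\in S,\,j>i}\pi_j\Big)=\frac{\pi(S)^2}2,$$

with equality for the sets $S_j=\{j,\dots,k\}$. Hence $\Phi(F)=1/2$, and (1) gives equality in the corollary for $d\propto F$.

For general $d$, the definition of $\Phi$ gives

$$\sum_{i\ge j}\pi_id_i\ge\frac{\pi(S_j)^2}{4\Phi(d)}=\frac1{2\Phi(d)}\sum_{i\ge j}\pi_iF_i .$$

Multiply by $1/\rho_j-1/\rho_{j-1}\ge0$, where $1/\rho_0:=0$, and sum over $j$. This gives $\sum_i n_id_i\ge N/(4\Phi(d))$. If the $\rho_i$ are distinct, all the multipliers are positive. Equality then forces all $k$ inequalities to be tight, so $d=F/(2\Phi(d))$. ∎

### C. A Least Favorable Target

We construct a target on which every useful parameter reduces the loss by the same amount, whichever block receives it. For later use we allow the total mass to be less than one. In that case $N=\sum_{i,j}n_in_j\min(\rho_i,\rho_j)$ is not renormalized.

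**Lemma A.2.** *Let the user blocks have total mass $a\le1$, and let $c>0$. There are integers $ca\ge t_1\ge\dots\ge t_k\ge0$ with $\sum_i n_it_i\ge cN-n$, and diagonal positive semidefinite matrices $\Sigma,\Lambda_1,\dots,\Lambda_k$ of order $t_1$ and trace at most one, with the following property. The matrix $\rho_i\Lambda_i\Sigma$ has exactly $t_i$ nonzero entries, all equal to $1/(c^2N)$.*

*Proof.* Put

$$\tau_i=c\sum_j n_j\min(\rho_i,\rho_j),\qquad t_i=\lfloor\tau_i\rfloor,\qquad K(z)=\sum_{i:\tau_i>z}n_i .$$

Then $\tau_1=ca$ and $\int_0^{\tau_1}K=\sum_i n_i\tau_i=cN$. This proves the claims about the $t_i$.

Set $\rho_{k+1}=\tau_{k+1}=0$. The interval $(\tau_{j+1},\tau_j)$ has length $c(\rho_j-\rho_{j+1})(n_1+\dots+n_j)$, and $K=n_1+\dots+n_j$ on it. Therefore

$$\int_0^{\tau_i}\frac{dz}{K(z)}=c\rho_i .$$

For $s\le t_1$, let $\lambda_s=\frac1{cN}\int_{s-1}^sK$, and let $\Sigma=\operatorname{diag}(\lambda)$. Its trace is at most one. By Jensen's inequality,

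$$\sum_{s\le t_i}\frac1{\lambda_s}\le cN\int_0^{t_i}\frac{dz}{K(z)}\le c^2N\rho_i .$$

Let $\Lambda_i$ have diagonal entries $1/(c^2N\rho_i\lambda_s)$ for $s\le t_i$, and zero otherwise. Its trace is at most one, and $\rho_i\Lambda_i\Sigma$ has the stated form. ∎

If $h\ge ca$, Lemma A.1 realizes these second moments by a target $M\in\mathcal M$. By (3), every sizing satisfies

$$L^*(M,d)=\frac{\sum_i n_i(t_i-d_i)_+}{c^2N}\ge\frac{cN-n-\sum_i n_id_i}{c^2N}. \tag{6}$$

*Proof of Theorem IV.2.* For the lower bound, take $c=2(B+n)/N$ in (6).

For the upper bound, note that $\Phi$ is nonincreasing in each coordinate and homogeneous of degree $-1$. Since $\Phi(F)=1/2$, the output of Algorithm 1 has $\Phi(d)\le N/(4(B-n))$. Now apply Theorem IV.1(1). ∎

*Proof of Corollary IV.2.1.* Comparing the maximizing ratio with those for $j-1$ and $j+1$ gives $\rho_j\ge\tilde\rho\ge\rho_{j+1}$. So the merged block comes first in $\tilde p$. Write $\tilde N=N(\tilde p)$.

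Run Algorithm 1 on $\tilde p$. Use the dimension of the merged block for $\bar d$ and for $d_1,\dots,d_j$. The parameter count equals that of the merged instance. The proof of Theorem IV.1(1) uses only the block masses, so the upper bound follows.

For the lower bound, apply Lemma A.2 to $\tilde p$. Give each of the blocks $1,\dots,j$ the second moment of the merged block, whose rank we call $\tilde t$. By (3),

$$c^2\tilde N\,L^*(M,d)\ge\sum_{i\le j}\frac{\pi_i}{\tilde\rho}(\tilde t-d_i)+\sum_{i>j}n_i(t_i-d_i).$$

For $i\le j$, the numbers $\pi_i/\tilde\rho-n_i$ are nonnegative and sum to $m$. Since $d_i\le\bar d$,

$$\sum_{i\le j}\frac{\pi_i}{\tilde\rho}d_i\le\sum_{i\le j}n_id_i+m\bar d .$$

Hence $c^2\tilde N L^*(M,d)\ge c\tilde N-(n+m)-B$. Take $c=2(B+n+m)/\tilde N$. ∎

### D. Several Layers

*Proof of Theorem IV.3(1).* Split $B-n-m=B_1+B_2$ in the ratio $\sqrt{N(p)}:\sqrt{N(q)}$. Run Algorithm 1 on the users with budget $B_1+n$, and on the items with budget $B_2+m$.

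Apply Theorem IV.1(1) to $M$. Let $P$ be the block-diagonal orthogonal projection onto the column spaces of the weighted strips of the approximant. Its blocks have rank at most $d_i$, and $\|A-PA\|_F^2\le N(p)/(4B_1)$. The same argument for $M^T$ gives a projection $Q$ with $\|A-AQ\|_F^2\le N(q)/(4B_2)$. Thus

$$\|A-PAQ\|_F^2=\|A-PA\|_F^2+\|P(A-AQ)\|_F^2\le\frac{\sigma^2}{4(B-n-m)}.$$

If $A=XY^T$, then $PAQ=(PX)(QY)^T$. After removing the weights, this is a product of two MD layers with the chosen sizings. ∎

*Proof of Theorem IV.3(2).* Theorem IV.2, applied to the side with the larger effective row count, gives $\eta=1/4$.

In the skewed case, call the two sets of mass at least $1-\delta$ the *heads*, and their complements the *tails*. Let $N_1$ and $N_2$ be the unnormalized effective row counts of the user and item tails. The pairs involving a given row contribute at most $2$ to $N$. Hence $N_1\ge(1-2\delta)N(p)$ and $N_2\ge(1-2\delta)N(q)$.

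Put $\sigma'=\sqrt{N_1}+\sqrt{N_2}$ and $\gamma=2(B+n+m)/\sigma'$. Apply Lemma A.2 to the user tail with $c=\gamma/\sqrt{N_1}$. Give its blocks the second moments $\Lambda_i$, and give each block of the item head the second moment $\Sigma$. In an orthogonal space, do the same for the item tail and the user head, with $c=\gamma/\sqrt{N_2}$. Both values of $c$ are at most $h$, so Lemma A.1 applies.

The two tail-by-head submatrices are disjoint, and each head has mass at least $1-\delta$. Apply (6) to each of them, using row-strip ranks for the first and column-strip ranks for the second. Every sizing within budget has loss at least

$$(1-\delta)\frac{\gamma\sigma'-n-m-B}{\gamma^2}=\frac{(1-\delta)\sigma'^2}{4(B+n+m)}\ge\frac{(1-3\delta)\sigma^2}{4(B+n+m)}.\qquad∎$$

*Proof of Corollary IV.3.1.* Use the projection argument above with $M=UU^T$, $q=p$ and $Q=P$. The approximant has the form $WW^T$ for an MD layer $W$. Its MSE, averaged over all $k^2$ pairs of blocks, is at most $2\Phi(d)$. Dropping the diagonal pairs multiplies this bound by $k/(k-1)$.

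Conversely, use the second moments $I_t/t$ from Theorem IV.1(2). The MSE on the pair $(i,j)$ is then at least $(t-d_i)_+/t^2$, and the same calculation applies. ∎

### E. Power Laws and Dependent Queries

We first verify (2). The first inequality follows from $\min(p_x,p_{x'})\le\sqrt{p_xp_{x'}}$. For the second, Cauchy–Schwarz and (1) give $Z^2\le N\sum_x(2x-1)^{-1}\le N(1+\ln n)$.

*Proof of Theorem IV.4.* (1) Consider a set of rows of mass $a$, and put $\theta=a^2/(4N)$. Let $b$ be the mass of its rows with $p_x\le\theta$. Any two of these rows satisfy $\min(p_x,p_{x'})\ge p_xp_{x'}/\theta$. Thus $N\ge b^2/\theta$, which gives $b\le a/2$.

The other rows of the set contribute at least $(a/2)\sqrt\theta=a^2/(4\sqrt N)$ to $\sum p_x^{3/2}$. Hence $\Phi(d)\le\sqrt N$ and $\omega(d)\le4Z/\sqrt N$. Now apply (2).

(2) Let $\ell$ be a perfect square, and index the blocks by $-\ell\le i\le\ell$. Put $a_0=\sqrt\ell$ and $a_i=1$ otherwise. Take $\rho_i\propto4^{-i}$ and $n_i\propto a_i2^i$. The overhead is invariant under a common rescaling of the $\rho_i$ or of the $n_i$, so we compute with both constants equal to one. Then

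$$N=\sum_{i,j}a_ia_j2^{-|i-j|}\le3\sum_i a_i^2=9\ell .$$

For $d_i=4^{-\alpha i}$, the set $S=\{0\}$ gives $4\Phi(d)\ge\sqrt\ell$. Pairing $i$ with $-i$ gives

$$\sum_i n_id_i\ge\sum_{i\ne0}2^{(1-2\alpha)i}\ge2\ell .$$

So $\omega(d)\ge2\sqrt\ell/9$ for every $\alpha$. Finally, take integer sizes $n_i=a_i2^{i+C\ell}$ for any fixed integer $C\ge1$. Then $\log n=\Theta(\ell)$. ∎

*Proof of Prop. IV.5.* Given that the user lies in block $i$, the user and item are independent, and the item is drawn from a mixture of item blocks. If every item block has second moment $\Sigma$, so does this mixture. Thus (3), and with it the lower bound of Theorem IV.2, holds for every $\Pi$.

For the upper bound, apply Theorem IV.1(1) to each strip separately. This gives loss at most $\sum_i\pi_i/(4d_i)$. The sizing $d_i=\lceil(B-n)\sqrt{\rho_i}/Z\rceil$ is within budget and gives $Z^2/(4(B-n))$.

For diagonal $\Pi$, apply Lemma A.2 separately to each user block and its item block. Block $i$ alone has effective row count $N_i=n_i^2\rho_i$, so $\sum_i\sqrt{N_i}=Z$. Take $c=\gamma/\sqrt{N_i}$ with $\gamma=2(B+n)/Z$. The required rank is at most $c\pi_i=\gamma\sqrt{\rho_i}\le h$. Summing (6) over the blocks gives

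$$\frac{\gamma Z-n-B}{\gamma^2}=\frac{Z^2}{4(B+n)}.\qquad∎$$

### F. Other Architectures

Let $\bar P(K)=\sum_{x>K}p_x$ for integers $K\in[0,n]$, and interpolate linearly. This function is convex and decreasing. Let $\mathcal S_q$ be the polytope of nonincreasing probability vectors $\lambda\in\mathbb R^m$ that majorize $q$, and set $\lambda_{m+1}=0$. Define

$$\Gamma_{p,q}=\min_{\substack{n\ge K_1\ge\dots\ge K_m\ge0\\ \sum_tK_t\le T}}\ \max_{\lambda\in\mathcal S_q}\ \sum_{t=1}^m(\lambda_t-\lambda_{t+1})\bar P(K_t), \tag{7}$$

where the $K_t$ are real. Introducing variables $z_t\ge\bar P(K_t)$ and dualizing the inner maximum turns (7) into a linear program.

One should read $K_t$ as the number of users of dimension at least $t$. When the $K_t$ are integers and $d_x=\#\{t:K_t\ge x\}$, the objective equals

$$\sum_x p_x\lambda_{d_x+1}. \tag{8}$$

For uniform $q$, the inner maximum is $\max_t\bar P(K_t)/t$. Equalizing these ratios recovers quantile sizing.

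Theorem IV.6 follows from the next two lemmas, with the second applied to both $(p,q)$ and $(q,p)$.

**Lemma A.3.** *There is a sizing of two zero-padded layers, with at most $8T$ parameters, whose worst-case loss is at most $8\max\{\Gamma_{p,q},\Gamma_{q,p}\}$.*

*Proof.* Let $K$ solve (7), and put $K'_t=\min(n,\lfloor2K_t\rfloor)$. If $K_t\ge1/2$, then $K'_t\ge K_t$. Otherwise $\bar P(K_t)\ge1/2$. In both cases $\bar P(K'_t)\le2\bar P(K_t)$. Let $d_x=\#\{t:K'_t\ge x\}$, so that $\sum_x d_x\le2T$. Define $e_y$ in the same way from $\Gamma_{q,p}$.

Fix a target and let $\Sigma=\sum_y q_yv_yv_y^T$. If all $v_y$ are unit vectors, the Gram matrix of the vectors $\sqrt{q_y}v_y$ has diagonal $q$ and the same nonzero eigenvalues as $\Sigma$. By Schur–Horn, its spectrum lies in $\mathcal S_q$. Shortening the $v_y$ only decreases $\Sigma$. So in general the eigenvalues of $\Sigma$ are bounded entrywise by some $\lambda\in\mathcal S_q$.

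Let $\tilde u_x$ be the projection of $u_x$ onto the top $d_x$ eigenvectors $f_1,f_2,\dots$ of $\Sigma$. By (8), replacing each $u_x$ with $\tilde u_x$ incurs loss at most $2\Gamma_{p,q}$. The new matrix is still in $\mathcal M$.

Repeat this step for the items, using the eigenvectors $g_1,g_2,\dots$ of $\sum_x p_x\tilde u_x\tilde u_x^T$, to obtain vectors $\tilde v_y$. By the triangle inequality, the total loss is at most

$$\big(\sqrt{2\Gamma_{p,q}}+\sqrt{2\Gamma_{q,p}}\big)^2\le8\max\{\Gamma_{p,q},\Gamma_{q,p}\}.$$

Apply Gram–Schmidt to $f_1,g_1,f_2,g_2,\dots$, skipping dependent vectors. In this basis, $\tilde u_x$ is supported on the first $2d_x$ coordinates and $\tilde v_y$ on the first $2e_y$. These lengths sum to at most $8T$ and do not depend on the target. ∎

We use Warren's bound [16] in the form given in [18]. If $J\ge b$, then $J$ real polynomials of degree at most $\Delta$ in $b$ variables realize at most $(8e\Delta J/b)^b$ sign vectors in $\{-,0,+\}^J$.

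**Lemma A.4.** *Every model of degree $\Delta$ and size $b\le T/(100\ln(2\Delta))$ has worst-case loss at least $\Gamma_{p,q}/12$.*

*Proof.* Write $\Gamma=\Gamma_{p,q}$ and assume $\Gamma>0$. The objective in (7) is continuous, convex in $K$ and linear in $\lambda$, and both domains are compact and convex. By the minimax theorem, some $\lambda\in\mathcal S_q$ makes it at least $\Gamma$ for every feasible $K$.

By Schur–Horn, there is an orthogonal $O$ such that $O\operatorname{diag}(\lambda)O^T$ has diagonal $q$. Define $v_{yt}=O_{yt}\sqrt{\lambda_t/q_y}$. The $v_y$ are unit vectors, and $\sum_y q_yv_yv_y^T=\operatorname{diag}(\lambda)$.

*Selecting coordinates.* More than $T$ of the numbers $p_x\lambda_t/t$ are positive. Otherwise we could set $K_t=n$ whenever $\lambda_t>0$, which would force $\Gamma=0$. Select the $T$ largest, breaking ties in favor of smaller $x+t$, and let $\mu>0$ be the least selected value.

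The selected pairs $(x,t)$ are closed under decreasing $x$ or $t$, so their column counts are feasible in (7). Let $t_x$ be the number selected in row $x$. Then $p_x\lambda_{t_x+1}\le\mu(t_x+1)$, and (8) gives

$$\Gamma\le\sum_x p_x\lambda_{t_x+1}\le2\mu T+\sum_{x:t_x=0}p_x\lambda_1 .$$

Each term of the last sum is at most $\mu$. Gather these users greedily into groups whose terms total between $\mu$ and $2\mu$, leaving a remainder below $\mu$. Let $J$ be $T$ plus the number of groups. Then

$$\Gamma\le2\mu J+\mu\le3\mu J. \tag{9}$$

*A cube of targets.* We define $J$ matrices $Y_1,\dots,Y_J$.

- For a selected pair $(x,t)$, row $x$ is $\sqrt{\mu/(p_x\lambda_t)}\,(v_{yt})_y$ and all other rows are zero.
- For a group, each row in the group is $(v_{y1})_y$ and all other rows are zero.

In the inner product weighted by $p_xq_y$, these matrices are orthogonal and have squared norms at least $\mu$.

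Every signed sum $M_\xi=\sum_j\xi_jY_j$, with $\xi\in\{\pm1\}^J$, lies in $\mathcal M$. Indeed, a user with $t_x\ge1$ has a vector of squared norm

$$\sum_{t\le t_x}\frac{\mu}{p_x\lambda_t}\le\frac{t_x\mu}{p_x\lambda_{t_x}}\le1,$$

and every other user has a unit vector or the zero vector.

*Counting signs.* To each $\hat M$ in the model, associate the signs of the $J$ weighted inner products $\langle\hat M,Y_j\rangle$, counting zero as positive. By Warren's bound, at most $(16e\Delta z)^b$ vectors arise, where $z=J/b\ge100\ln(2\Delta)>69$. In this range,

$$\ln(16e\Delta z)=\ln(2\Delta)+\ln(8ez)\le\frac z{100}+\frac z9<\frac z8 .$$

So fewer than $e^{J/8}$ vectors arise. By Hoeffding's inequality, a uniformly random $\xi$ is within Hamming distance $J/4$ of a given vector with probability at most $e^{-J/8}$. Hence some $\xi$ differs from all of them in more than $J/4$ places.

Fix this $\xi$ and any $\hat M$ in the model. In each such place, $|\langle M_\xi-\hat M,Y_j\rangle|\ge\|Y_j\|^2$. Bessel's inequality and (9) now give

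$$L(M_\xi,\hat M)\ge\frac{\mu J}{4}\ge\frac{\Gamma}{12}.\qquad∎$$
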